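\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\K}{\mathcal K}
\newcommand{\T}{\top}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\row}{row}

\begin{document}
\title{Subspace Estimation and Matrix Completion without Incoherence: An Instance-by-Instance Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that a low-rank matrix, and hence its column space, can be recovered efficiently from randomly observed entries whenever those entries determine it, up to a polylogarithmic factor in the sampling ratio. No incoherence is needed. Let $M$ have $m$ rows and columns in total, and let $\nu(M)$ be the largest ratio of dimension to support size over all subspaces of its row space or column space. If the sampling ratio $\alpha$ is below $\nu(M)/2$, the data do not determine $M$. If $\alpha\ge C\nu(M)\log^4m$, a polynomial-time algorithm recovers any rational $M$ exactly, and the bit length of $M$ affects only the running time. In particular, $O(nd\log^4n)$ entries suffice for every such $n\times n$ matrix of rank $d$ in general position, however coherent or ill-conditioned. The main tool is a log-det iteration that rescales rows and columns as it runs. For every real matrix of rank $d$, all approximate stationary points of this iteration are accurate outside $O(d\alpha^{-1}\log^2m)$ rows and columns, a number that is optimal up to the logarithms. This second result holds for all matrices simultaneously, tolerates noise, and has a sharp counterpart for deterministic sampling patterns.
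\end{abstract}

\section{Introduction}

Low-dimensional subspaces are a standard model for data in array processing, imaging and collaborative filtering. Often only a few entries of each data vector are available. The subspace and the missing entries must then be inferred together, and the first thing one wants to know is how much of the data can be missing.

Wang, Eldar and Lu \cite{WEL} studied this question through the exact high-dimensional dynamics of Oja's method, GROUSE and PETRELS. They assume that the subspace is \emph{incoherent}, that is, its energy is spread evenly over the coordinates. So do the local theory of GROUSE \cite{BW} and the guarantees for nuclear norm minimization \cite{CR,Chen,Yan,Hariri}. Some assumption is unavoidable, since a matrix with a single nonzero entry cannot be recovered. But incoherence is far more than the data require. It is destroyed by changing the unit in which one coordinate is measured, although this loses no information. Indeed, almost every low-rank matrix is determined by a nearly linear number of random entries \cite{PBN}. The proofs of such uniqueness statements lead to systems of polynomial equations, and they do not say whether the matrix can be found efficiently.

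This paper shows that it can. There are three contributions.

1. \emph{Exact recovery at the identifiability threshold.} Theorem~\ref{thm:exact} gives a polynomial-time algorithm that recovers any rational matrix $M$ at sampling ratio $C\nu(M)\log^4m$. Here $\nu(M)$ depends only on which minors of $M$ vanish. By Proposition~\ref{prop:ident}, the same matrix is not identifiable at ratio $\nu(M)/2$.

2. \emph{Stable recovery with no assumption but the rank.} Theorems~\ref{thm:stable} and~\ref{thm:regular} show that a simple reweighting scheme has no bad stationary points: each of them is accurate outside a small set of rows and columns. One fixed sample serves all real matrices of a given rank and all accuracies. It may be random, or it may be any good expander graph.

3. \emph{Fundamental limits and the role of noise.} Proposition~\ref{prop:lines} shows that the size of the exceptional set cannot be improved, apart from logarithms for random samples and constants for the spectral bound. Corollary~\ref{cor:noise} gives an error bound under Gaussian noise that does not involve the size, coherence or condition number of the matrix.

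Section~\ref{sec:model} describes the model and the algorithms. Section~\ref{sec:main} states the main results and compares them with earlier work. Section~\ref{sec:impl} draws consequences and proves the lower bounds, and Section~\ref{sec:sketch} sketches the main proofs. Complete proofs are in the Supplementary Materials.

\emph{Notation:} Matrices are $n\times N$ unless stated otherwise, and $m=n+N$. A \emph{line} is a row or a column, and the lines are labeled by $[m]$. For $s\in\R^m$, the matrix $s\circ R$ has entries $s_iR_{ij}s_j$. The entrywise product is $\odot$. The spectral, Frobenius and nuclear norms are $\norm\cdot$, $\norm\cdot_F$ and $\norm\cdot_*$. The \emph{leverage scores} $\lambda_i(\K)$ of a subspace $\K\subset\R^n$ are the diagonal entries of the orthogonal projection onto it; we set $\lambda_i(\K)=0$ when $i$ labels a column. We write $s\K$ for $\K$ with coordinate $i$ multiplied by $s_i$. The letter $C$ denotes absolute constants.

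\section{Problem Formulation and Overview of Algorithms}\label{sec:model}

\subsection{Observation Model}

As in \cite{WEL}, the data vectors have the form $Uc_k+z_k$, where $U\in\R^{n\times d}$. We place no assumption on $U$ or on the coefficients $c_k$. Collecting $N$ vectors gives
\[
Y=M+Z,\qquad \rank M\le d,\qquad d\ge1 .
\]
Only the entries in a set $\Omega$ are observed, and we set the other entries of $Y$ to zero. In a \emph{Bernoulli mask} of ratio $\alpha$, each entry is observed independently with probability $\alpha$.

We attach weights $W_{ij}\ge0$ to the observed entries, with $W_{ij}=0$ off $\Omega$, and write
\[
\langle R,R'\rangle_W=\sum_{ij}W_{ij}R_{ij}R'_{ij},\qquad \norm R_W^2=\langle R,R\rangle_W .
\]
For a Bernoulli mask, $W_{ij}=1/\alpha$ on $\Omega$.

\subsection{The Rescaled Log-Det Iteration}

The first algorithm keeps an estimate $X$ and a scale $s_i\in(0,1]$ for each line. Its parameters are an accuracy $t>0$ and a leverage level $\theta\in(0,1)$. It may also be given a subspace $\K\subset\R^n$ whose directions are not penalized. This option is used only inside Algorithm~\ref{alg:exact}, and on a first reading one may take $\K=\{0\}$.

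Let $\Pi_s$ be the orthogonal projection onto $(s\K)^\perp$, and put
\begin{equation}\label{eq:A}
A=\Pi_s(s\circ X)/t,\qquad P=I+(AA^\T)^{1/2},\qquad Q=I+(A^\T A)^{1/2}.
\end{equation}
The \emph{load} of row $i$ is $\ell_i=1-(P^{-1})_{ii}+\lambda_i(s\K)$, and that of column $j$ is $\ell_j=1-(Q^{-1})_{jj}$. Loads are regularized leverage scores. The algorithm adjusts the scales until no load is large, and then minimizes the convex function
\begin{equation}\label{eq:g}
g(X')=\frac1t\norm{P^{-1/2}\Pi_s(s\circ X')Q^{-1/2}}_*+\frac1{t^2}\norm{X'-Y}_W^2 .
\end{equation}

\begin{algorithm}[ht]
\caption{Rescaled log-det iteration}\label{alg:logdet}
\begin{algorithmic}[1]
\STATE $X:=Y$ and $s:=(1,\dots,1)$
\LOOP
\IF{some line has $\ell_i>4\theta$} \STATE $s_i:=s_i/2$
\ELSIF{some line has $s_i<1$ and $\ell_i<\theta/4$} \STATE $s_i:=2s_i$
\ELSIF{a minimizer $X'$ of $g$ has $g(X')\le g(X)-1$} \STATE $X:=X'$
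\ELSE \RETURN $(X,s)$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

We call a pair $(X,s)$ \emph{stable} if
\begin{equation}\label{eq:stable}
\ell_i\le5\theta\ \text{ for all }i,\qquad \ell_i\ge\theta/5\ \text{ whenever }s_i<1,\qquad g(X)\le\inf g+2 .
\end{equation}
The output of Algorithm~\ref{alg:logdet} is stable, with room left for rounding errors.

\subsection{Exact Completion}

The second algorithm is for noiseless data whose entries are fractions with numerators and denominators of absolute value at most $2^\chi$. It calls the first one $O(\log m)$ times, alternating between $M$ and $M^\T$. Each call is given the part of the column space that has already been found.

There are $r_0=\lfloor\log_2m\rfloor+1$ rounds, and each uses three fresh Bernoulli masks of ratio $\alpha'=\alpha/(3r_0)$. The union of these masks has ratio at most $\alpha$, so they can be generated from $\Omega$ by random thinning and splitting. With absolute constants $\eps,C_1,C_2$, chosen in this order in the proofs, set
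\begin{equation}\label{eq:params}
\tau=\frac{C_1\log^3m}{\alpha'},\qquad\theta=\frac{\eps^3}\tau,\qquad\nu=\frac{\alpha}{C_2\log^4m}.
\end{equation}

\begin{algorithm}[ht]
\caption{Exact completion}\label{alg:exact}
\begin{algorithmic}[1]
\STATE $J:=\emptyset$ and $b:=m/100$. The estimate $X$ is defined on all rows and on the columns $J$.
\WHILE{$100b\ge1$}
\STATE \emph{Validate.} Take a fresh mask and scan the rows in order. If a row has an observed entry in a surviving column that contradicts $X$, delete the row and one such column. Repeat for the surviving columns with another fresh mask. Let $I_1\times J_1$ be what remains.
\STATE \emph{Prune.} Choose $I\subset I_1$ and $J_2\subset J_1$ minimizing $\rank X_{I,J_2}+100\nu(|I_1\setminus I|+|J_1\setminus J_2|)$. Set $\K:=\col(X_{I,J_2})$.
\STATE \emph{Flatten.} Start from $x=(1,\dots,1)\in\R^I$. While some $\lambda_i(x\K)>\theta/10$, halve $x_i$.
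\STATE \emph{Complete.} Take a fresh mask on $I\times[N]$. If $730\nu b<1$, fit each column by a vector of $\K$. Otherwise, run Algorithm~\ref{alg:logdet} on $\diag(x)M_{I,:}$ with the subspace $x\K$ and $t=2^{-2\chi}\min_ix_i/(Cm)$, undo the scaling $x$, and round each entry to the nearest admissible fraction. Call the result $X$.
\STATE Transpose the problem, and set $J:=I$ and $b:=b/2$.
\ENDWHILE
\RETURN $X$, in the original orientation
\end{algorithmic}
\end{algorithm}

\section{Main Results: Recovery without Incoherence}\label{sec:main}

\subsection{Measure of Difficulty: Support Density}

The \emph{support density} of a subspace $\mathcal U$ is
\[
\nu(\mathcal U)=\max_{S\ne\emptyset}\frac{\dim\{y\in\mathcal U:\ y\text{ vanishes outside }S\}}{|S|},
\]
where $S$ ranges over sets of coordinates. Equivalently, it is the maximum over $k$ of $k$ divided by the $k$th generalized Hamming weight \cite{Wei}. For a matrix we set $\nu(M)=\max\{\nu(\col M),\nu(\row M)\}$.

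The numerator above is at most $\sum_{i\in S}\lambda_i(\mathcal U)$. Hence $\nu(M)\le\mu d/\min(n,N)$ for a matrix of rank $d$ with the usual coherence parameter $\mu$. Unlike $\mu$, the support density does not change when lines are multiplied by nonzero numbers. We say that $M$ is in \emph{general position} if any $d=\rank M$ of its rows are independent, and likewise any $d$ of its columns. In that case $\nu(M)=d/\min(n,N)$, the smallest possible value.

\begin{example}
Let $n=N$, $2\le d\le n$ and $M_{ij}=(2^i+2^j)^{d-1}$. The row and column spaces are spanned by Vandermonde matrices, so $\nu(M)=d/n$. They contain the vector $(2^i)_{i\le n}$, so some leverage score is at least $3/4$. Guarantees stated in terms of $\mu$ are then vacuous.
\end{example}

\subsection{Adaptive Rescaling: Main Ideas}

A subspace of small support density becomes incoherent after a suitable rescaling of its coordinates \cite{Barthe,Forster,HM}. The difficulty is that this rescaling depends on the unknown subspace. It can involve many orders of magnitude, and it may become visible only after the dominant part of $M$ is known to very high accuracy. A method that spends fresh observations at each order of magnitude has no bound on its sample size.

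Algorithm~\ref{alg:logdet} therefore makes the \emph{estimate} incoherent, and reuses one sample throughout. Write $\Psi(A)=\sum_l\log(1+\sigma_l(A))$. For $\K=\{0\}$, every step decreases
\[
\Psi(s\circ X/t)+\norm{X-Y}_W^2/t^2+\theta\sum_i\log(1/s_i).
\]
The first term is a smooth substitute for the rank. The last term is a price for scaling a line down, which is worth paying only when the load of that line is at least of order $\theta$. The loads add up to about twice the numerical rank, so only a few lines are ever scaled down at a stable pair.

\subsection{The Recovery Guarantees}

\begin{theorem}[Exact recovery]\label{thm:exact}
There is an absolute constant $C_2$ with the following property. Let $M\ne0$ be any rational matrix whose numerators and denominators have absolute value at most $2^\chi$. Observe it without noise on a Bernoulli mask of ratio
\[
\alpha\ge C_2\,\nu(M)\log^4m .
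\]
With probability at least $1-m^{-5}$, Algorithm~\ref{alg:exact} returns $M$ after a number of bit operations polynomial in $m$ and $\chi$. The algorithm is given $\alpha$ and $\chi$, but not the rank.
\end{theorem}

For the second result, we call the weights $W$ \emph{$\tau$-regular}, where $\tau\ge1$, if they satisfy the two conditions below. An \emph{$(a,e)$-factorization} of $R$ is a representation $R=FG^\T$, of any inner dimension, in which every row of $F$ and of $G$ has squared norm at most $a$, and $\norm F_F^2+\norm G_F^2\le e$. We require that every $R$ with such a factorization satisfy
\begin{enumerate}
\item[(A.1)] $\norm R_W^2\le200\norm R_F^2+\tau ae$;
\item[(A.2)] $\norm R_F^2\le200\norm R_W^2+\tau ae$.
\end{enumerate}
Let $\norm Z_{W,\infty}$ be the largest $W$-norm of a single line of $Z$.

\begin{theorem}[Stable recovery of every low-rank matrix]\label{thm:stable}
Let $W$ be $\tau$-regular, $\K=\{0\}$ and $\theta=\eps^3/\tau$, where $\eps$ is a small absolute constant. Let $M$ be any real matrix of rank at most $d$, let $Y=M+Z_1+Z_2$ on $\Omega$, and let $t>0$ satisfy
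\begin{equation}\label{eq:noise}
t\ge\norm{Z_1}_W/\sqrt d,\qquad t\ge C\big(\norm{W\odot Z_2}+\sqrt\tau\,\norm{Z_2}_{W,\infty}\big).
\end{equation}
Then for every stable pair $(X,s)$ there are sets $I$ of rows and $J$ of columns with
\begin{equation}\label{eq:conclusion}
|I^c|+|J^c|\le C\tau d,\qquad\norm{(X-M)_{I,J}}_F\le C\sqrt d\,t .
\end{equation}
The same bound holds for a matrix of rank at most $Cd$ computed from $(X,s)$. Algorithm~\ref{alg:logdet} reaches a stable pair within $C\tau m\log(2+\norm Y/t)$ steps.
\end{theorem}

\begin{theorem}[Regular sampling patterns]\label{thm:regular}
(a) With probability at least $1-m^{-10}$, a Bernoulli mask is $\tau$-regular with $\tau=C\alpha^{-1}\log^2m$.
(b) Every $W$ is $\tau$-regular with $\tau=\max\{1,\norm{W-\mathbf1\mathbf1^\T}\}$.
\end{theorem}

Without noise, $t$ may be arbitrarily small, and its only cost is the factor $\log(1/t)$ in the number of steps. Regularity does not refer to $M$, so $M$ may even be chosen after the mask has been seen.

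\subsection{Related Work}

For $\mu$-incoherent $n\times n$ matrices, nuclear norm minimization succeeds with $O(\mu nd\log^2n)$ entries \cite{CR,Chen}. This was recently improved to $O(\mu nd\log n)$ \cite{Yan,Hariri}, which is optimal over that class of matrices. Coherent matrices can be completed when the sampling probabilities are adapted to the leverage scores \cite{CBSW}. Reweighting the rows to reduce coherence under uniform sampling was proposed as a practical method in \cite{WZZ}.

Uniqueness without incoherence was studied for generic matrices in \cite{KTT,PBN}. Yan \emph{et al.} \cite{Yan} prove uniqueness under a support condition of the same kind as ours, while their algorithmic guarantee assumes incoherence. The minor-by-minor algorithm of \cite{KTT} needs no incoherence, but it needs a polynomially denser sample when $d\ge2$. We know of no earlier polynomial-time method that recovers all matrices in general position from a nearly linear number of entries.

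The closest result is that of Kelner, Li, Liu, Sidford and Tian \cite{KLLST}. They approximate an arbitrary low-rank matrix on $99\%$ of its rows and columns from about $md^{1+o(1)}$ entries, and they complete the whole matrix under numerical regularity conditions. The form of guarantee in \eqref{eq:conclusion}, and the plan of passing from partial to full completion, come from their paper. Their method is much faster than ours. However, it draws new entries each time it reduces the error, so its sample size grows with the logarithm of the relative accuracy. Theorem~\ref{thm:stable} removes this dependence, holds uniformly over matrices, and gives a nearly optimal exceptional set. Theorem~\ref{thm:exact} needs no numerical regularity.

In the noisy case, the bounds of \cite{KLT,NW} involve the largest entry of $M$ and do not vanish with the noise. Those of \cite{CCFMY} do vanish, but they depend on coherence and conditioning. For expander patterns, \cite{HSS} bounds the error in terms of the max-norm of $M$, and \cite{BJ} proves exact recovery under a strong form of incoherence.

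Several ingredients are borrowed. With $s\equiv1$, Algorithm~\ref{alg:logdet} is the log-det heuristic \cite{FHB,MF}. Forster's rescaling was used in \cite{DKT} to remove the bit length from the sample complexity of learning halfspaces. Theorem~\ref{thm:regular}(a) is a variant of max-norm inequalities in \cite{FS}, and its proof uses multiscale arguments in the style of \cite{RV,HR}. Part (b) is the mixing argument of \cite{HSS}.

Our results have limitations. The algorithms store the observed entries and are not one-pass methods like those in \cite{WEL}. Theorem~\ref{thm:exact} concerns noiseless rational data. Algorithm~\ref{alg:logdet} does not identify all of its exceptional lines. The constants and logarithms have not been optimized.

\section{Implications of the Analysis}\label{sec:impl}

\subsection{Algorithmic Insights}

\emph{1. Entries per vector.} Suppose that $N=n$ noiseless rational vectors have coefficients $c_k$ in general position. Then $\nu(M)=\nu(\col U)$. By Theorem~\ref{thm:exact}, any subspace in general position is found exactly from $O(d\log^4n)$ entries of each vector.

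\emph{2. Subsampling and noise.} For incoherent subspaces, it was found in \cite{WEL} that subsampling acts as a loss of signal-to-noise ratio by the factor $\alpha$. The same combination $\sigma^2/\alpha$ controls our error for all subspaces.

\begin{corollary}\label{cor:noise}
Let the mask be Bernoulli with $\alpha m\ge\log m$, and let the noise be i.i.d.\ $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Take $t=C\sigma\sqrt{m/\alpha}\,\log m$. With probability at least $1-m^{-5}$, for every $M$ of rank at most $d$,
\[
|I^c|+|J^c|\le\frac{Cd\log^2m}\alpha,\qquad\norm{(X-M)_{I,J}}_F^2\le\frac{C\sigma^2dm\log^2m}{\alpha}.
\]
\end{corollary}
\begin{IEEEproof}
With probability $1-m^{-10}$, each line has at most $C\alpha m$ observed entries. A matrix with independent standard Gaussian entries on a pattern with at most $k$ entries per line has norm at most $C(\sqrt k+\sqrt{\log m})$ with probability $1-m^{-10}$ \cite{BvH}. Thus $\norm{W\odot Z}\le C\sigma\sqrt{m/\alpha}$. Also $\norm Z_{W,\infty}\le\sqrt\alpha\,\norm{W\odot Z}$. Apply Theorems~\ref{thm:stable} and~\ref{thm:regular} with $Z_2=Z$.
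\end{IEEEproof}
Up to the logarithms, this is the rate $\sigma^2dm/\alpha$ that is minimax for bounded matrices \cite{KLT}.

\emph{3. Deterministic patterns.} Let $n=N$, and let $\Omega$ be a $k$-regular bipartite Ramanujan graph with weights $n/k$. Then $\tau\le2n/\sqrt k$. A fixed pattern with $O(d^2/\delta^2)$ entries per line thus allows every matrix of rank $d$ to be recovered, to any accuracy, outside $\delta n$ lines.

\subsection{Fundamental Limits}

The first proposition shows that Theorem~\ref{thm:exact} is optimal for each individual matrix, up to the factor $C\log^4m$.

\begin{proposition}\label{prop:ident}
Let $M\ne0$ and $\alpha\le\nu(M)/2$. With probability at least $1-2^{-\min(n,N)}$, infinitely many matrices $M'$ agree with $M$ on $\Omega$ and have $\rank M'=\rank M$ and $\nu(M')\le\nu(M)$.
\end{proposition}
\begin{IEEEproof}
After transposing if necessary, $\col M$ has a subspace of dimension $k=\nu(M)|S|$ supported on a set $S$. By Markov's inequality, a given column has $k$ or more observations in $S$ with probability at most $1/2$. With the stated probability, some column $j$ has fewer. A nonzero $y\in\col M$ then vanishes at all observed positions of that column. Let $M'=M+c\,ye_j^\T$. For all but finitely many $c$, every nonzero minor of $M$ stays nonzero. Then $\col M'=\col M$, and no set of columns loses rank. The vectors of the row space supported on a set $S'$ form a space of dimension $\rank M-\rank M_{:,S'^c}$, so $\nu$ does not increase.
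\end{IEEEproof}

The second proposition concerns the exceptional set in Theorem~\ref{thm:stable}. For an estimator, let $\mathcal L$ be the least number of lines that cover all entries at which its error is at least $1$.

\begin{proposition}\label{prop:lines}
Let $h$ be a positive integer with $dh\le\min(n,N)$, and let the data be noiseless.
(a) For a Bernoulli mask with $h=\lfloor1/(2\alpha)\rfloor$, every estimator has $\E\mathcal L\ge d/(16\alpha)$ for some $M$ of rank at most $d$.
(b) There is a pattern with $\norm{W-\mathbf1\mathbf1^\T}=h$ for which every estimator has $\E\mathcal L\ge dh/2$ for some $M$ of rank $d$.
\end{proposition}
\begin{IEEEproof}
A line covers at most one diagonal entry, so it is enough to count errors on the diagonal.

(a) Divide the first $dh$ rows into $d$ groups of size $h$. Let each column equal an independent random sign on each group, and zero elsewhere. A given sign is unobserved with probability $(1-\alpha)^h\ge1/2$. Each of the first $dh$ diagonal entries therefore has error at least $1$ with probability at least $1/4$. Finally, $h\ge1/(4\alpha)$.

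(b) Let $M_0$ consist of $d$ diagonal $h\times h$ blocks of ones, and let $W=\mathbf1\mathbf1^\T-M_0$. The matrices $M_0$ and $-M_0$ give the same data.
\end{IEEEproof}

\section{Proof Sketches}\label{sec:sketch}

\subsection{Why Stable Pairs Are Accurate}

Let $\kappa$ be the numerical rank of the scaled estimate $A$. The natural way to show that $\kappa=O(d)$ is to compare $g(X)$ with $g(M)$. This fails because $M$ can be huge on lines where the sample gives no warning. We therefore construct, for the analysis only, a second rescaling $v$ that flattens the error and differs from $1$ on $O(\eps(\kappa+d)/\theta)$ lines. Regularity then controls the flattened error. We compare $X$ with the hybrid $X-v\circ(X-M)$, which equals $M$ off those lines. Since all loads are $O(\theta)$, those lines carry only a small part of $\kappa$. The hybrid is therefore better than $X$ unless $\kappa=O(d)$.

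\subsection{From Most Lines to All Lines}

Deleting $b$ lines lowers the rank of $M$ by at most $\nu b$. So once all but $O(b)$ lines are known, the unknown part of the column space has dimension $O(\nu b)$. We extend Theorem~\ref{thm:stable} so that only this dimension is charged. The next exceptional set has size $O(\tau\nu b)\le b/2$, and after $O(\log m)$ rounds it is empty.

\section{Conclusion}

For every rational matrix, the sampling ratio at which it can be completed in polynomial time is within a factor $O(\log^4m)$ of the ratio at which it is determined at all. Both are governed by the support density, and incoherence plays no role. It remains open whether the logarithmic gap can be closed, and whether a one-pass method such as GROUSE or PETRELS, combined with adaptive rescaling, has comparable guarantees.

\newpage
\renewcommand{\theequation}{S-\arabic{equation}}
\renewcommand{\thesection}{S-\Roman{section}}
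\setcounter{section}{0}\setcounter{equation}{0}
\begin{center}\textbf{Supplementary Materials}\end{center}

\section{Outline of the Proofs}

Section~\ref{sec:descent} proves that Algorithm~\ref{alg:logdet} terminates. Section~\ref{sec:stablepairs} analyzes stable pairs and proves Theorem~\ref{thm:stable}. Section~\ref{sec:masks} proves Theorem~\ref{thm:regular} and a version of it with a known subspace. Section~\ref{sec:exact} proves Theorem~\ref{thm:exact}.

Besides standard linear algebra and scalar concentration, we use three published results.
\begin{itemize}
\item \emph{Matrix Chernoff bound} \cite{Tropp}. Let $O$ have $n$ rows, each of squared norm at most $\lambda$, and orthonormal columns. Let $\omega$ have i.i.d.\ Bernoulli$(\alpha)$ entries. Then $\norm{O^\T\diag(\omega/\alpha)O-I}\le1/2$, except with probability at most $2n\exp(-\alpha/(10\lambda))$.
\item \emph{Sign patterns} \cite{Warren,PR}. A list of $p\ge z$ real polynomials of degree at most $k$ in $z$ variables takes at most $(Ckp/z)^z$ sign patterns in $\{-,0,+\}^p$.
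\item \emph{Ellipsoid method} \cite{GLS}. Rational submodular functions can be minimized in polynomial time. A Lipschitz convex function can be minimized over a ball in time polynomial in the dimension and in the logarithms of the radius, the Lipschitz constant and the inverse accuracy. In both cases only function evaluations are needed.
\end{itemize}

If $R=U\Sigma V^\T$ is a singular value decomposition, we call $F=U\Sigma^{1/2}$, $G=V\Sigma^{1/2}$ the \emph{balanced} factorization of $R$. It has $\norm F_F^2=\norm G_F^2=\norm R_*$. Every factorization has $\norm R_*\le\norm F_F\norm G_F$.

\section{Termination of Algorithm~\ref{alg:logdet}}\label{sec:descent}

Let $K$ be an orthonormal basis of $\K$, and put $\phi(s)=\frac12\log\det(K^\T\diag(s)^2K)$, where only the row scales enter. If $\K=\{0\}$, put $\phi=0$. Multiplying one $s_i$ by $c$ changes $\phi$ by $\frac12\log(1+(c^2-1)\lambda_i(s\K))$.

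\begin{lemma}\label{lem:basic}
(i) $2\Psi(FG^\T)\le\log\det(I+F^\T F)+\log\det(I+G^\T G)$, with equality for the balanced factorization.

(ii) For $s,v\in(0,1]^m$, we have $\phi(vs)-\phi(s)\ge\sum_i\lambda_i(s\K)\log v_i$.

(iii) If moreover $v_i=1$ outside a set $S$, then $\sum_{i\in S}\lambda_i(vs\K)\le\sum_{i\in S}\lambda_i(s\K)$.
\end{lemma}
\begin{IEEEproof}
(i) If $FG^\T=U\Sigma V^\T$, then $I+\Sigma=[I,\,U^\T F]\,[I,\,V^\T G]^\T$. By the Cauchy--Binet formula and the Cauchy--Schwarz inequality,
\[
\det(I+\Sigma)^2\le\det(I+F^\T UU^\T F)\det(I+G^\T VV^\T G).
\]
Now use $UU^\T\preceq I$ and $VV^\T\preceq I$.

(ii) Let $O$ be an orthonormal basis of $s\K$, chosen so that $O^\T\diag(v)^2O$ is diagonal. The left side is $\frac12\sum_l\log\sum_iv_i^2O_{il}^2$. Apply Jensen's inequality for each $l$.

(iii) Since $O^\T\diag(v)^2O\preceq I$, the leverage scores outside $S$ do not decrease. The sum of all scores is unchanged.
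\end{IEEEproof}

Define the potential
\[
\Phi(X,s)=\Psi(A)+\phi(s)+\norm{X-Y}_W^2/t^2+\theta\sum_i\log(1/s_i),
\]
and the numerical rank $\kappa=\sum_l\sigma_l(A)/(1+\sigma_l(A))$. Note that $g(X)=\kappa+\norm{X-Y}_W^2/t^2$.

\begin{lemma}\label{lem:term}
If all leverage scores of $\K$ are at most $\theta/10$, then Algorithm~\ref{alg:logdet} stops after at most $5\theta^{-1}m\log(1+\norm Y/t)$ updates.
\end{lemma}
\begin{IEEEproof}
Initially $\Phi\le m\log(1+\norm Y/t)$. By Lemma~\ref{lem:basic}(ii),
\begin{equation}\label{eq:lower}
\Phi\ge\Psi(A)+\norm{X-Y}_W^2/t^2+0.9\,\theta\sum_i\log(1/s_i)\ge0 .
\end{equation}
It remains to show that each update lowers $\Phi$ by at least $\theta/5$.

Consider a change from $X$ to $X'$, and write $\Pi_s(s\circ X')/t=FG^\T$. Concavity of $\log\det$ at $P$ gives
\[
\log\det(I+FF^\T)\le\Psi(A)-\kappa+\norm{P^{-1/2}F}_F^2,
\]
and the same holds for $G$ and $Q$. Use Lemma~\ref{lem:basic}(i) and minimize over factorizations. This gives
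\begin{equation}\label{eq:major}
\Phi(X',s)-\Phi(X,s)\le g(X')-g(X).
\end{equation}

Next, multiply the scale of row $i$ by $c$, obtaining $s'$. Let $A=FG^\T$ be balanced, and let $F'$ be $F$ with row $i$ multiplied by $c$. The new value of $A$ is $\Pi_{s'}F'G^\T$. With $K_s=\diag(s)K$, consider the matrix
\[
[K_s,\,F]^\T[K_s,\,F]+\diag(0,I).
\]
It is block diagonal, because $K_s^\T F=0$. Scaling row $i$ is a rank-one update that multiplies its determinant by $1+(c^2-1)\ell_i$. By the Schur complement formula, the new determinant is $\exp(2\phi(s'))\det(I+F'^\T\Pi_{s'}F')$. Lemma~\ref{lem:basic}(i) now gives
\[
\Phi(X,s')-\Phi(X,s)\le\tfrac12(c^2-1)\ell_i-\theta\log c .
\]
For a column, the same bound follows by updating $I+G^\T G$. The right side is at most $-\theta/5$ if $c=1/2$ and $\ell_i\ge3\theta$, and also if $c=2$ and $\ell_i\le0.3\theta$.
\end{IEEEproof}

\emph{Finite precision.} This proof and the conditions \eqref{eq:stable} tolerate an error of $\theta/20$ in the loads, and an error of $1/8$ in evaluating and minimizing $g$. Suppose that the inputs are rational, that $1/\theta$ is polynomial in $m$, and that $\norm D_F^2\le200\norm D_W^2$ whenever the columns of $D$ lie in $\K$. By \eqref{eq:lower} and \eqref{eq:major}, the numbers $1/s_i$ and all $X'$ with $g(X')\le g(X)$ are then bounded by the exponential of a polynomial in the input size. Indeed, $\Psi$ bounds $X'$ modulo $\K$, and the data term bounds the rest. The ellipsoid method therefore performs each step in polynomial time, with a fixed polynomial number of bits.

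\section{Accuracy of Stable Pairs}\label{sec:stablepairs}

Throughout this section $\theta=\eps^3/\tau$. When a subspace $\K$ is given, (A.2) is replaced by the following condition.
\begin{enumerate}
\item[(A.3)] All leverage scores of $\K$ are at most $\theta/10$. Moreover, let $z\ge1$, let $x\in(0,1]^n$ have at most $z$ entries different from $1$, and suppose that all leverage scores of $x\K$ are at most $\theta/\eps$. Then there is a set $J_0$, containing all but at most $\eps^2z$ columns, such that
\[
\norm{(R+D)_{J_0}}_F^2\le200\norm{(R+D)_{J_0}}_W^2+\tau a(e+az)
\]
whenever $R$ has an $(a,e)$-factorization, the columns of $R$ are orthogonal to $x\K$, and the columns of $D$ lie in $x\K$. The subscript means that columns outside $J_0$ are set to zero.
\end{enumerate}
For $\K=\{0\}$, (A.3) follows from (A.2). Taking $z=1$ and $R=0$ in (A.3) gives
\begin{equation}\label{eq:inj}
\norm D_F^2\le200\norm D_W^2\quad\text{whenever the columns of $D$ lie in }\K .
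\end{equation}

\begin{proposition}\label{prop:core}
There is an absolute constant $\eps>0$ for which the following holds. Assume (A.1) and (A.3). Let $M$ be the sum of a matrix of rank at most $d$, where $d\ge1$, and a matrix with columns in $\K$. Assume that either $Y=M$ on $\Omega$, or $\K=\{0\}$ and \eqref{eq:noise} holds. Then every stable pair satisfies \eqref{eq:conclusion}.
\end{proposition}

\begin{IEEEproof}
Dividing all matrices by $t$, we may assume $t=1$. Until $\eps$ is fixed in Step 5, it is taken small and the constants $C$ do not depend on it. Put
\[
k=\kappa+d,\qquad b=\eps k/\theta,\qquad\mathcal A=\{i:s_i<1\}.
\]
By \eqref{eq:stable} and Lemma~\ref{lem:basic}(iii), $\theta|\mathcal A|/5\le\sum_{i\in\mathcal A}\ell_i\le2\kappa+\theta|\mathcal A|/10$. Hence
\begin{equation}\label{eq:active}
|\mathcal A|\le20\kappa/\theta .
\end{equation}

Write $A=L+E$, where $L$ contains the singular values larger than $1$. Then $\rank L\le2\kappa$ and $\norm E_F^2\le\norm E_*\le2\kappa$. Since all loads are at most $5\theta$, the balanced factorization of $E$ is a $(10\theta,4\kappa)$-factorization. For the same reason, the spaces $s\K\oplus\col L$ and $\row L$ have leverage scores at most $10\theta$.

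Let $B=\Pi_s(s\circ M)$, which has rank at most $d$. Then
\[
s\circ(X-M)=L+E-B+D,
\]
where the columns of $D$ lie in $s\K$.

\emph{Step 1: Flattening the error.} Choose $v\in(0,1]^m$ minimizing
\[
k\log\big(k+\norm{\Pi_{vs}(v\circ(L-B))}_*\big)+\phi(vs)+\frac\theta\eps\sum_i\log(1/v_i).
\]
A minimizer exists by Lemma~\ref{lem:basic}(ii), because $\lambda_i(s\K)\le5\theta<\theta/\eps$. Let $R=\Pi_{vs}(v\circ(L-B))$ and $\rho=\norm R_*$. Let $\pi_i$, $i\in[m]$, be the squared row norms in the balanced factorization of $R$, so that $\sum_i\pi_i=2\rho$.

If $v_i$ is multiplied by $c$, the nuclear norm becomes at most $\rho+(c^2-1)\pi_i/2$. This gives a smooth upper bound on the objective that is exact at $c=1$. Differentiating it there yields
\begin{equation}\label{eq:kkt}
\frac{k\pi_i}{k+\rho}+\lambda_i(vs\K)\le\frac\theta\eps,\qquad\text{with equality if }v_i<1 .
\end{equation}
Sum the equalities and use Lemma~\ref{lem:basic}(iii). The number of indices with $v_i<1$ is at most $2k/(\theta/\eps-5\theta)\le3b$. Also, \eqref{eq:kkt} shows that $\pi_i\le a:=(k+\rho)/b$.

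By \eqref{eq:active} and \eqref{eq:kkt}, condition (A.3) applies to $x=vs$ with $z=21b/\eps$. It excludes at most $21\eps b\le b/4$ columns. From now on, set $v_j=0$ on these columns. The set $\mathcal B=\{i:v_i<1\}$ then has size at most $4b$.

\emph{Step 2: Bounding the flattened error.} Define
\[
T=v\circ(L-B+D),\qquad\Delta=v\circ(X-M),\qquad h=\norm\Delta_W,\qquad H=k+h^2 .
\]
The matrix $T$ is $R_{J_0}$ plus a matrix with columns in $vs\K$. Thus $\norm{R_{J_0}}_F\le\norm T_F$. The excluded columns of $R$ have nuclear norm at most $\sqrt\rho\sqrt{ab/4}\le(k+\rho)/2$. Since $\rank R\le2k$,
\[
k+\rho\le2k+2\norm{R_{J_0}}_*\le2k+2\sqrt{2k}\,\norm T_F .
\]
The last term in (A.3) is therefore at most
\[
\tau a(2\rho+az)\le\frac{23\tau(k+\rho)^2}{\eps b}=\frac{23\eps(k+\rho)^2}{k}\le23\eps\big(8k+16\norm T_F^2\big).
\]
For small $\eps$, (A.3) gives $\norm T_F^2\le400\norm T_W^2+k$.

Now $s\circ\Delta=T+v\circ E$, and $\norm{s\circ\Delta}_W\le h$ because $s\le1$. The matrix $v\circ E$ has a $(10\theta,4\kappa)$-factorization, so (A.1) gives $\norm{v\circ E}_W^2\le C\kappa$. We conclude that
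\begin{equation}\label{eq:frob}
\norm T_F^2\le CH,\qquad\norm{s\circ\Delta}_F^2\le CH .
\end{equation}

\emph{Step 3: Few singular values of $A$ are large.} Let $V_r$ and $V_c$ be the diagonal matrices of the row and column entries of $v$. Let $O$ be an orthonormal basis of $s\K\oplus\col L$. Then
\[
\tr(I-O^\T V_r^2O)\le10\theta\cdot4b=40\eps k,
\]
so at most $80\eps k$ singular values of $V_rO$ are below $1/\sqrt2$. Inverting $V_rO$ on the other singular directions gives a matrix $\Gamma$ with $\norm\Gamma\le\sqrt2$ and $\rank((I-\Gamma V_r)O)\le80\eps k$.

Since $V_r(L+D)V_c=T+v\circ B$, the matrix $(L+D)V_c-\Gamma T$ has rank at most $d+80\eps k$. Projecting it onto $(s\K)^\perp$ and onto $s\K$, we obtain
\begin{equation}\label{eq:ranks}
\rank(LV_c-\Pi_s\Gamma T)\le d+80\eps k,\qquad\rank\big(DV_c-(I-\Pi_s)\Gamma T\big)\le d+80\eps k .
\end{equation}
The same construction for $\row L$ gives $\Gamma'$ with $\norm{\Gamma'}\le\sqrt2$ and $\rank(L-LV_c\Gamma'^\T)\le80\eps k$. So $L$ is within Frobenius distance $2\norm T_F$ of a matrix of rank at most $d+160\eps k$. Put $\Lambda=\eps^{-1/4}$. By the Eckart--Young theorem, the number $q$ of singular values of $A$ above $\Lambda$ satisfies
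\begin{equation}\label{eq:q}
q\le d+160\eps k+4\norm T_F^2/\Lambda^2\le d+C\sqrt\eps H .
\end{equation}

\emph{Step 4: A competitor.} Let $X'=X-\Delta$. Its scaled version is
\[
A'=\Pi_s(s\circ X')=A-\Pi_s(s\circ\Delta)=\Pi_s\big[(A-v\circ A)+v\circ B+(I-V_r)DV_c\big],
\]
where we used $\Pi_sD=0$. Split $A=A_1+A_2$, where $A_1$ contains the singular values above $\Lambda$. The terms in the bracket have the following properties.
\begin{itemize}
\item The matrix $A_1-v\circ A_1+v\circ B$ has rank at most $2q+d$.
\item In the balanced factorization $A_2=FG^\T$, all squared row norms are at most $10\Lambda\theta$, and $\norm F_F^2=\norm G_F^2\le2\Lambda\kappa$. Since
\[
A_2-v\circ A_2=(I-V_r)FG^\T+V_rFG^\T(I-V_c)
\]
and $|\mathcal B|\le4b$, this matrix has nuclear norm at most $C\Lambda\sqrt\eps\,k$.
\item By \eqref{eq:ranks}, $(I-V_r)DV_c$ differs from $(I-V_r)(I-\Pi_s)\Gamma T$ by a matrix of rank at most $d+80\eps k$. The latter product has nuclear norm at most $C\sqrt\eps H$, because $\norm{(I-V_r)(I-\Pi_s)}_F^2\le5\theta|\mathcal B|\le20\eps k$.
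\end{itemize}
Let $\Xi=P^{-1/2}A'Q^{-1/2}$. The matrices $\Pi_s$, $P^{-1/2}$ and $Q^{-1/2}$ are contractions. By \eqref{eq:q}, $\Xi$ is thus the sum of a matrix of rank $r\le C(d+\sqrt\eps H)$ and a matrix of nuclear norm at most $C\eps^{1/4}H$. Also $\norm\Xi_F\le\sqrt\kappa+\norm{s\circ\Delta}_F\le C\sqrt H$. Bound the top $r$ singular values of $\Xi$ by the Cauchy--Schwarz inequality and the others by Weyl's inequality. This gives
\begin{equation}\label{eq:nuc}
\norm\Xi_*\le\sqrt r\,\norm\Xi_F+C\eps^{1/4}H\le C\sqrt{dH}+C\eps^{1/4}H .
\end{equation}

\emph{Step 5: Using stability.} Since $0\le v\le1$, we have $\langle X-M,\Delta\rangle_W\ge h^2$. With $Z=Y-M$, it follows that
\[
\norm{X'-Y}_W^2-\norm{X-Y}_W^2\le-h^2+2\langle Z,\Delta\rangle_W .
\]
Insert this and \eqref{eq:nuc} into $g(X)\le g(X')+2$, and add $d$ to both sides:
\[
H\le3d+C\sqrt{dH}+C\eps^{1/4}H+2\langle Z,\Delta\rangle_W .
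\]
We now fix $\eps$ so that $C\eps^{1/4}\le1/4$. Without noise, we get $H\le Cd$.

With noise, $\K=\{0\}$ and $D=0$. First, $\langle Z_1,\Delta\rangle_W\le\sqrt{dH}$ by \eqref{eq:noise}. Next, by \eqref{eq:active}, the entries in the lines $\mathcal A$ contribute at most
\[
\sqrt{|\mathcal A|}\,\norm{Z_2}_{W,\infty}\,h\le C\sqrt\tau\,\norm{Z_2}_{W,\infty}H
\]
to $\langle Z_2,\Delta\rangle_W$. On the remaining submatrix $\Delta=s\circ\Delta$, and
\[
\norm{s\circ\Delta}_*\le\sqrt{2k}\,\norm T_F+2\kappa\le CH .
\]
That submatrix therefore contributes at most $C\norm{W\odot Z_2}H$. If the constant in \eqref{eq:noise} is large, then $2\langle Z_2,\Delta\rangle_W\le H/4$, and again $H\le Cd$.

Let $I$ and $J$ consist of the lines outside $\mathcal A\cup\mathcal B$. At most $20k/\theta+4b\le C\tau d$ lines are omitted. On $I\times J$ we have $X-M=s\circ\Delta$, so \eqref{eq:frob} proves \eqref{eq:conclusion}.
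\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stable}]
Apply Proposition~\ref{prop:core} and Lemma~\ref{lem:term} with $\K=\{0\}$. For the low-rank estimate take $t\,(s^{-1}\circ L)$. Its rank is at most $2\kappa\le Cd$, and its error on $I\times J$ is $tT_{I,J}$.
\end{IEEEproof}

\section{Inequalities for the Sampling Pattern}\label{sec:masks}

In this section $m$ is used only as an upper bound on the number of lines. The results therefore apply to submatrices with the same value of $m$. For a given nonzero factorization, the smallest admissible $a$ and $e$ satisfy $1\le e/a\le m$. By homogeneity, and at the cost of a factor $2$ in $\tau$, it suffices to treat $a=1$ and integers $1\le e\le m$. Let $\mathcal R_e$ be the set of matrices with a $(1,e)$-factorization. Their entries lie in $[-1,1]$. Put $u_l=2^{-l}$ and $l_*=\lceil3\log_2m\rceil$.

\subsection{Proof of Theorem~\ref{thm:regular}}

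\begin{lemma}\label{lem:net}
For $0<u\le1$, the set $\mathcal R_e$ has a $u$-net in the entrywise maximum norm of size at most $\exp(Ceu^{-2}\log m)$.
\end{lemma}
\begin{IEEEproof}
Let $R=FG^\T\in\mathcal R_e$, and let $\Sigma$ be the Gram matrix of all rows of $F$ and $G$. Let $\mathbb P_R$ be the law of $p=\lceil Cu^{-2}\log m\rceil$ independent $\mathcal N(0,I+\Sigma)$ vectors, and let $\mathbb P_0$ be the law with covariance $I$. Then $\mathrm{KL}(\mathbb P_R\|\mathbb P_0)\le p\tr(\Sigma)/2\le pe/2$.

Let $\mathcal E_R$ be the event that, for every row $i$ and column $j$, the empirical mean of the product of coordinates $i$ and $j$ differs from $R_{ij}$ by less than $u/2$. All variances are at most $2$, so Bernstein's inequality gives $\mathbb P_R(\mathcal E_R)\ge1/2$. By the data processing inequality, $\mathbb P_0(\mathcal E_R)\ge\frac14\exp(-pe)$. These events are disjoint for $u$-separated matrices. A maximal $u$-separated set therefore has at most $4\exp(pe)$ elements.
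\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:regular}]
(a) For a fixed set $S$ of entries,
\[
\E\exp(\alpha|S|/2-|S\cap\Omega|)\le1,\qquad\E\exp(|S\cap\Omega|-2\alpha|S|)\le1 .
\]
Apply this to $S=\{(i,j):|R'_{ij}|\ge3u_l/4\}$, for every $R'$ in a $(u_l/4)$-net of $\mathcal R_e$, every $e$ and every $1\le l\le l_*$. Let $f(u)$ count the entries of $R$ with $|R_{ij}|\ge u$, and let $f_\Omega(u)$ count those in $\Omega$. By Markov's inequality and a union bound, with probability at least $1-m^{-10}$, all $R\in\mathcal R_e$ satisfy
\[
\alpha f(u_l)\le2f_\Omega(u_l/2)+Ceu_l^{-2}\log m,\qquad f_\Omega(u_l)\le2\alpha f(u_l/2)+Ceu_l^{-2}\log m .
\]
For $0\le y\le1$,
\[
y^2\le u_{l_*}^2+4\sum_{l=1}^{l_*}u_l^2\,\mathbf 1\{y\ge u_l\},\qquad\sum_{l=1}^{l_*}u_l^2\,\mathbf 1\{y\ge u_l/2\}\le\frac{16}3y^2 .
\]
Multiply the two counting inequalities by $4u_l^2/\alpha$ and sum over $l$. This proves (A.1) and (A.2) with $\tau=C\alpha^{-1}\log^2m$, and with $50$ in place of $200$.

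(b) Let $f_i$ and $g_j$ be the rows of $F$ and $G$. Then
\[
\norm R_W^2-\norm R_F^2=\sum_{ij}(W_{ij}-1)\langle f_i\otimes f_i,\,g_j\otimes g_j\rangle .
\]
Its absolute value is at most $\norm{W-\mathbf1\mathbf1^\T}\big(\sum_i\norm{f_i}^4\sum_j\norm{g_j}^4\big)^{1/2}\le\norm{W-\mathbf1\mathbf1^\T}\,ae$.
\end{IEEEproof}

\subsection{Regularity with a Known Subspace}

\begin{lemma}\label{lem:side}
Let $\tau=C_1\alpha^{-1}\log^3m$, where $C_1$ is a large absolute constant, and let $\theta=\eps^3/\tau$. Let $\K$ be a fixed subspace with leverage scores at most $\theta/10$. Then a Bernoulli mask of ratio $\alpha$ satisfies (A.1) and (A.3) with probability at least $1-3m^{-10}$.
\end{lemma}
\begin{IEEEproof}
We work on the event of Theorem~\ref{thm:regular}(a), which gives (A.1) and settles the case $\K=\{0\}$. Otherwise some leverage score is at least $1/m$, so $\alpha\ge1/m$. Put $\lambda=\theta/\eps$, so that $\alpha/\lambda=C_1\eps^{-2}\log^3m$. It suffices to consider integers $1\le z\le n$. Below, the constants $C$ do not depend on $C_1$.

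\emph{Step 1: A net of subspaces.} Let $\mathcal F_z$ be the family of subspaces $x\K$ allowed in (A.3). Fix the $z$ coordinates at which $x$ may differ from $1$; there are at most $m^z$ choices. The entries of the projection onto $x\K$ are ratios of polynomials of degree at most $2n$ in these coordinates, with a positive common denominator. Compare each entry with each multiple of $m^{-11}$ in $[-1,1]$. By the bound on sign patterns, there are at most $m^{Cz}$ outcomes. Hence $\mathcal F_z$ has a subset $\mathcal F_z'$ of size at most $m^{Cz}$ that approximates all its projections to within $m^{-10}$ in spectral norm.

\emph{Step 2: Good columns.} Fix a member of $\mathcal F_z'$ with orthonormal basis $O$. Let $\omega_j\in\{0,1\}^n$ be the mask of column $j$. Call the column \emph{good} if $\norm{O^\T\diag(\omega_j/\alpha)O-I}\le1/2$. By the matrix Chernoff bound, the probability $p_0$ that it is not good satisfies $Np_0\le\exp(-\alpha/(20\lambda))\le m^{-12}$. More than $\eps^2z$ columns fail to be good with probability at most
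\[
(Np_0)^{\eps^2z}\le\exp(-C_1z\log^3m/20).
\]
With probability at least $1-m^{-10}$, this happens for no $z$ and no member of $\mathcal F_z'$.

\emph{Step 3: A tail bound for one matrix.} Let $\bar\omega=\E[\omega_j\mid j\text{ good}]$. Its entries are within $2p_0$ of $\alpha$. Writing $R_j$ for the columns of $R$, define a seminorm by
\[
q(R)^2=\alpha^{-2}\sum_{j\text{ good}}\norm{O^\T\diag(\omega_j-\bar\omega)R_j}^2 .
\]
We claim that, for a fixed $R$ with entries bounded by $u$ and every $y>0$,
\begin{equation}\label{eq:tail}
\mathbb P\Big(q(R)^2>\frac{8\lambda}\alpha\norm R_F^2+\frac{12u^2y}\alpha\Big)\le2\exp(-y).
\end{equation}

Put $c=1/(12\alpha u^2)$, and let $\omega_j'$ be an independent copy of $\omega_j$. By Jensen's inequality,
\[
\E\big[\mathbf 1_{\omega_j\text{ good}}\exp(c\norm{O^\T\diag(\omega_j-\bar\omega)R_j}^2)\big]
\le\frac{\E\big[\mathbf 1_{\omega_j,\omega_j'\text{ good}}\exp(c\norm{O^\T\diag(\omega_j-\omega_j')R_j}^2)\big]}{1-p_0}.
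\]
Let $S$ be the set on which $\omega_j$ and $\omega_j'$ differ, and let $B=O^\T\diag(\mathbf 1_S\odot R_j)$. If both masks are good, then $\norm B^2\le3\alpha u^2$. Replace the indicator on the right by the indicator of this event, which depends only on $S$. Given $S$, the nonzero entries of $\omega_j-\omega_j'$ are independent random signs $\xi$. For a standard Gaussian vector $\zeta$,
\[
\E_\xi\exp(c\norm{B\xi}^2)=\E_\zeta\E_\xi\exp(\sqrt{2c}\,\zeta^\T B\xi)\le\E_\zeta\exp(c\norm{B^\T\zeta}^2)\le\exp(2c\norm B_F^2),
\]
because $2c\norm B^2\le1/2$. Next, $\norm B_F^2\le\lambda\sum_{i\in S}R_{ij}^2$. Each $i$ lies in $S$ independently with probability at most $2\alpha$, and $2c\lambda u^2\le1$. The expectation over $S$ is thus at most $\exp(8\alpha c\lambda\norm{R_j}^2)$. Adding the probability that the column is not good, and multiplying over the columns, we get
\[
\E\exp(c\alpha^2q(R)^2)\le(1+3p_0)^N\exp(8\alpha c\lambda\norm R_F^2).
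\]
Markov's inequality gives \eqref{eq:tail}.

\emph{Step 4: All matrices at once.} Let $R\in\mathcal R_e$. For $1\le l\le l_*$, take the nearest point of a $u_l$-net and soft-threshold its entries at level $u_l$. Call the result $R^{(l)}$, and put $R^{(0)}=0$. Entrywise, $|R^{(l)}|\le|R|$ and $|R^{(l)}-R|\le2u_l$. The increment $R^{(l)}-R^{(l-1)}$ thus has entries bounded by $6u_l$ and Frobenius norm at most $2\norm R_F$. It takes at most $\exp(Ceu_l^{-2}\log m)$ values as $R$ varies.

Apply \eqref{eq:tail} with $y=C(eu_l^{-2}+z)\log m$, and take a union bound over the increments, over $l,e,z$ and over $\mathcal F_z'$. With probability at least $1-m^{-10}$, in all cases
\[
q(R^{(l)}-R^{(l-1)})\le C\sqrt{\lambda/\alpha}\,\norm R_F+C\sqrt{(e+z)\alpha^{-1}\log m}.
\]
Also $q(R-R^{(l_*)})\le\alpha^{-1}\norm{R-R^{(l_*)}}_F\le1$. Sum over $l$ and undo the normalization $a=1$. For large $C_1$, every $R$ with an $(a,e)$-factorization satisfies
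\begin{equation}\label{eq:cross}
q(R)\le\norm R_F/200+C\sqrt\eta,\qquad\eta:=a(e+az)\alpha^{-1}\log^3m .
\end{equation}

\emph{Step 5: Conclusion.} Given $x\K\in\mathcal F_z$, let $O$ be the basis of an approximating member of $\mathcal F_z'$, and let $J_0$ be its set of good columns. Setting columns to zero preserves the hypotheses on $R$ and $D$, so assume that both vanish outside $J_0$. Put $D'=OO^\T D$. Then $\norm{D-D'}_F\le m^{-10}\norm D_F$ and $\norm{O^\T R}_F\le m^{-10}\norm R_F$. By \eqref{eq:cross},
\[
|\langle R,D'\rangle_W|\le\big(q(R)+(2p_0/\alpha+m^{-10})\norm R_F\big)\norm{D'}_F\le\big(\norm R_F/100+C\sqrt\eta\big)\norm{D'}_F .
\]
Goodness gives $\norm{D'}_W^2\ge\norm{D'}_F^2/2$. The proof of Theorem~\ref{thm:regular}(a) gives $\norm R_W^2\ge\norm R_F^2/50-C\eta$. Using $2yy'\le4y^2+y'^2/4$ on the cross term, we obtain
\[
\norm{R+D'}_W^2\ge\norm R_F^2/60+\norm{D'}_F^2/4-C\eta .
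\]
Finally, $\norm{R+D'}_W^2\le2\norm{R+D}_W^2+2m^{-19}\norm D_F^2$, since $\alpha\ge1/m$. Therefore
\[
\norm{R+D}_F^2=\norm R_F^2+\norm D_F^2\le120\norm{R+D}_W^2+C\eta,
\]
which is (A.3) when $C_1$ is large.
\end{IEEEproof}

\section{Correctness of Algorithm~\ref{alg:exact}}\label{sec:exact}

\begin{lemma}\label{lem:flatten}
Let $\K$ have an integer basis $K_0$, and suppose that $\nu(\K)\le\theta/40$. Then the step ``Flatten'' stops after at most $25\theta^{-1}\log\det(K_0^\T K_0)$ halvings.
\end{lemma}
\begin{IEEEproof}
Each halving lowers $f(x)=\frac12\log\det(K_0^\T\diag(x)^2K_0)$ by at least $3\theta/80$. After $p$ halvings, choose a basis $S$ among the rows of $K_0$ greedily, in order of decreasing $x_i$. For each $y$, the number of $i\in S$ with $x_i<y$ equals the dimension of the part of $\K$ supported on $\{i:x_i<y\}$. It is therefore at most $\nu(\K)\,|\{i:x_i<y\}|$. Integrating with respect to $dy/y$ over $(0,1)$ gives $\sum_{i\in S}\log(1/x_i)\le\nu(\K)\,p\log2$. The minor of $K_0$ on $S$ is a nonzero integer, so the Cauchy--Binet formula gives $f(x)\ge-\nu(\K)\,p\log2$. Since $3/80-(\log2)/40\ge1/50$, the bound on $p$ follows.
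\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
Let $d=\rank M$. The parameters \eqref{eq:params} satisfy $\nu\ge\nu(M)\ge1/m$ and $\tau\nu\le C/C_2$. Thus $1/\theta$ is polynomial in $m$, and we may take $\tau\nu$ below any absolute constant. Writing $M$ as a product of two factors of rank $d$ and using Sylvester's rank inequality, we see that
\begin{equation}\label{eq:delete}
\text{deleting $p$ lines of $M$ lowers its rank by at most $\nu p$.}
\end{equation}

We prove that the following holds at the start of each round.
\begin{quote}
\emph{Invariant.} We have $|J^c|\le100b$, and the entries at which $X$ differs from $M$ are covered by a set $\mathcal E$ of at most $b$ lines.
\end{quote}
The set $\mathcal E$ is not known to the algorithm. The invariant is trivial at the start. At the end $100b<1$, so it says that $X=M$. Assume that it holds at the start of a round, and condition on the earlier masks.

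\emph{Validate.} The contradicting entries that cause deletions lie in distinct rows and distinct columns, and each lies on a line of $\mathcal E$. So at most $b$ rows and $b$ columns are deleted. Put $\gamma=12(\log m)/\alpha'$, so that $\nu\gamma\le1/2$. When a row is scanned, its mask is independent of the set of surviving columns. If it has more than $\gamma$ errors in those columns, it survives with probability at most $m^{-12}$. Hence, except with probability $m^{-11}$, every row of $(X-M)_{I_1,J_1}$ has at most $\gamma$ nonzero entries.

\emph{Prune.} Consider the vectors $\{X_{i,J_1}:i\in I\}$ together with the coordinate vectors $\{e_j:j\in J_1\setminus J_2\}$. Their rank is $\rank X_{I,J_2}+|J_1\setminus J_2|$. The objective is therefore a submodular function of the set $I\cup(J_1\setminus J_2)$, and it is minimized in polynomial time.

Let $z$ be the number of lines deleted in this step. Deleting the lines of $\mathcal E$ instead would give an objective value of at most $d+100\nu b$. Let $I_0\times J_0$ be $I\times J_2$ with the lines of $\mathcal E$ removed. This block has no errors and omits at most $103b+z$ lines of $M$. By \eqref{eq:delete},
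\[
d-\nu(103b+z)+100\nu z\le\rank X_{I,J_2}+100\nu z\le d+100\nu b .
\]
Hence $z\le3b$. It follows that $|I^c|\le4b$, that $I_0\times J_0$ omits at most $106b$ lines, and that
\begin{equation}\label{eq:tworanks}
\rank X_{I,J_2}\le d+100\nu b,\qquad\rank M_{I_0,J_0}\ge d-106\nu b .
\end{equation}
If $\K$ has a subspace of dimension $k$ supported on $S\subset I$, then deleting the rows $S$ lowers the rank by at least $k$. Minimality forces $k\le100\nu|S|$. Thus $\nu(\K)\le100\nu\le\theta/40$.

We next show that $\K$ captures almost all of $\col M_{I,:}$. Let $E=(X-M)_{I,J_0}$, $r=\rank E$ and $\mathcal V=\row M_{:,J_0}$. Both $\row X_{I,J_0}$ and $\mathcal V$ contain $\row M_{I_0,J_0}$. By \eqref{eq:tworanks}, the dimension of their sum exceeds $\dim\mathcal V$ by at most $206\nu b$. This sum contains $\row E$, so
\[
\dim(\row E\cap\mathcal V)\ge r-206\nu b .
\]
The space $\row E$ is spanned by $r$ rows, each with at most $\gamma$ nonzero entries. Hence $\row E\cap\mathcal V$ is the restriction to $J_0$ of a subspace of $\row M$ supported on at most $r\gamma+106b$ coordinates. This gives
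\[
r-206\nu b\le\nu(r\gamma+106b),
\]
and so $r\le624\nu b$. Now $\col M_{I,J_0}\subset\K+\col E$. By \eqref{eq:tworanks}, $\col M_{I,J_0}$ has codimension at most $106\nu b$ in $\col M_{I,:}$. Therefore $M_{I,:}$ is the sum of a matrix with columns in $\K$ and a matrix of rank at most
\[
d'=\lfloor730\nu b\rfloor\le m .
\]

\emph{Flatten and complete.} The entries of $X$ are fractions of bit length $O(\chi)$, so $\K$ has an integer basis of polynomial bit length. By Lemma~\ref{lem:flatten}, the scaling $x$ is found in polynomial time and has polynomial bit length. The subspace $x\K$ has leverage scores at most $\theta/10$ and is independent of the third mask. By Lemma~\ref{lem:side}, conditions (A.1) and (A.3) hold for it, except with probability $3m^{-10}$.

If $d'=0$, all columns of $M_{I,:}$ lie in $\K$. By \eqref{eq:inj}, each is determined by its observed entries, and the new $X$ has no errors.

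If $d'\ge1$, Algorithm~\ref{alg:logdet} runs in polynomial time, by \eqref{eq:inj} and Section~\ref{sec:descent}. Apply Proposition~\ref{prop:core}. Outside $C\tau d'\le b/2$ lines, every entry has error at most $C\sqrt m\,t/\min_ix_i<2^{-2\chi-1}$ after the scaling $x$ is undone. Distinct admissible fractions differ by at least $2^{-2\chi}$. Rounding, done by continued fractions, therefore makes these entries exact.

In both cases the new $X$ is defined on all columns and on all but $4b\le100(b/2)$ rows, and its errors are covered by at most $b/2$ lines. This is the invariant for the transposed problem with $b/2$ in place of $b$. The total failure probability is at most $4r_0m^{-10}\le m^{-5}$.
\end{IEEEproof}

\end{document}
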